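\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\cD}{\mathcal D}
\newcommand{\cK}{\mathcal K}
\newcommand{\be}{\mathbf e}

\begin{document}

\title{\bf Common null controls and the order of linear approximation for quasi-linear parabolic equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
This paper compares the null controls of a quasi-linear parabolic equation with those of its linearization at zero, for small initial data and a source term vanishing to second order. Kumar, Liu and Zhang proved that the two controls can be chosen so that their difference is quadratic in a H\"older norm of the initial value. Under the same assumptions, we replace this norm by the $L^2$-norm. We also determine when the exponent two can be raised for all control regions and times, among controls of the size of the data.

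There are three cases. If the quadratic part of the nonlinearity vanishes, the error is at most cubic. If a convex cone attached to this part has empty interior, \emph{one and the same control} steers both equations to zero. In all remaining cases the exponent two is optimal, provided the control region and the time are small enough.

For sufficiently smooth nonlinearities of higher order, we give sufficient conditions for a common control and for optimality. The common control is built from rapidly oscillating states and a Lebeau--Robbiano iteration.
\end{abstract}

\noindent{\bf Key Words}. Quasi-linear parabolic equation, linear approximation, simultaneous null controllability, Carleman estimate

\medskip
\noindent{\bf AMS subject classifications}. 93B05, 93C20, 35K59

\section{Introduction}

Fix $T>0$, $\delta\in(0,1)$ and a bounded domain $\Omega\subseteq\R^n$ whose boundary $\Gamma$ is of class $C^4$. Write $Q=\Omega\times(0,T)$ and $\Sigma=\Gamma\times(0,T)$. The control acts through a function $\xi_0\in C_0^\infty(\omega;[0,1])$ equal to $1$ on $\omega_0$, where $\omega_0,\omega\subseteq\Omega$ are non-empty open sets and $\overline{\omega_0}\subseteq\omega$. We study the quasi-linear equation
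\begin{equation}\label{NL}
\left\{\begin{array}{ll}
y_t-\sum\limits_{i,j=1}^n\big(a^{ij}(y,\nabla y)y_{x_i}\big)_{x_j}+f(y,\nabla y)=\xi_0u&\text{in }Q,\\[2mm]
y=0&\text{on }\Sigma,\\
y(\cdot,0)=y_0&\text{in }\Omega.
\end{array}\right.
\end{equation}
Throughout, $a^{ij},f\in C^3(\R^{1+n})$, and the matrix $(a^{ij})$ is symmetric and uniformly positive definite. Such equations model heat conduction when the conductivity and the source respond to the temperature and its gradient. For small states, and $f$ vanishing to second order, one usually replaces \eqref{NL} by
\begin{equation}\label{LIN}
\left\{\begin{array}{ll}
w_t-\sum\limits_{i,j=1}^n\tilde a^{ij}w_{x_ix_j}=\xi_0v&\text{in }Q,\\[2mm]
w=0&\text{on }\Sigma,\\
w(\cdot,0)=y_0&\text{in }\Omega,
\end{array}\right.
\end{equation}
where $\tilde a^{ij}=a^{ij}(0,{\bf 0})$.

Kumar, Liu and Zhang \cite[Theorem 1.1]{KLZ} justified this replacement for null controllability. Denote by $|\cdot|_{i+\delta}$ the norm of $C^{i+\delta}(\overline\Omega)$ or of $C^{i+\delta,\frac{i+\delta}2}(\overline Q)$. They proved that if $f$ and $\nabla f$ vanish at the origin, then for small compatible $y_0$ the two equations have null controls $u^*$ and $v^*$ with
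\begin{equation}\label{old}
|u^*|_{1+\delta}+|v^*|_{1+\delta}\le C|y_0|_{3+\delta},\qquad
|u^*-v^*|_{1+\delta}+|y-w|_{3+\delta}\le C|y_0|_{3+\delta}^2 .
\end{equation}
Our aim is to find how close the two controls can really be. The states in general separate at once outside $\omega$, whatever the controls are. Nevertheless, we show that for a large class of equations one can take $u^*=v^*$.

We first fix the notation. The norm of $L^2(\Omega)$ is $\|\cdot\|$, and $|\cdot|_{C^\ell}$ is the supremum norm of all derivatives of order at most $\ell$ in all variables. Unless otherwise stated, $C$ depends only on $n,T,\Omega,\omega_0,\xi_0,\delta,a^{ij},f$ and the integer $m$ below, and $C_\ell$ may also depend on $\ell$. Put
$$
A=\sum_{i,j=1}^n\tilde a^{ij}\partial_{x_i}\partial_{x_j},\qquad L=\partial_t-A,\qquad J\phi=(\phi,\nabla\phi),
$$
and let $e^{tA}$ be the Dirichlet semigroup. For $g=(g^0,\dots,g^n)$, let $\cD g=g^0+\sum_{j=1}^n g^j_{x_j}$. The formal adjoint is $\cD^*\phi=(\phi,-\nabla\phi)$. Define $G:\R\times\R^n\to\R^{1+n}$ by
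$$
G^0(s,\zeta)=-f(s,\zeta),\qquad G^j(s,\zeta)=\sum_{i=1}^n\big(a^{ij}(s,\zeta)-\tilde a^{ij}\big)\zeta_i\quad(1\le j\le n).
$$
Then \eqref{NL} reads $Ly=N(y)+\xi_0u$, where $N(y)=\cD G(Jy)$. We call $y_0\in C^{3+\delta}(\overline\Omega)$ \emph{compatible} if $y_0=Ay_0=N(y_0)=0$ on $\Gamma$. These are the compatibility conditions of the two equations. For an integer $m\ge2$, consider the assumption

\medskip
\noindent${\bf(H}_m{\bf)}$\quad $a^{ij},f\in C^{\max\{3,m\}}$, and all derivatives of $G$ of order $0,\dots,m-1$ vanish at the origin.
\medskip

\noindent
Thus ${\bf(H}_2{\bf)}$ is exactly the assumption of \cite{KLZ}. Our first result strengthens \eqref{old} for every equation considered there.

\begin{theorem}\label{th1}
Let ${\bf(H}_m{\bf)}$ hold. There is $\rho>0$ such that, for every compatible $y_0$ with $|y_0|_{3+\delta}\le\rho$, there are $u^*,v^*\in C_0^\infty(\omega_0\times(0,T))$ for which $y(\cdot,T;u^*)=w(\cdot,T;v^*)=0$ and, for all $\ell\in\mathbb N$,
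\begin{gather*}
|u^*|_{C^\ell}+|v^*|_{C^\ell}\le C_\ell\|y_0\|,\\
|u^*-v^*|_{C^\ell}\le C_\ell|y_0|_{3+\delta}^{m-2}\|y_0\|^2,\qquad |y-w|_{3+\delta}\le C|y_0|_{3+\delta}^m.
\end{gather*}
\end{theorem}

To go further, we look at the leading term of $G$ and assume

\medskip
\noindent${\bf(H}_m^+{\bf)}$\quad ${\bf(H}_m{\bf)}$ holds, $a^{ij},f\in C^{m+1}$, and the Taylor polynomial $G_m$ of $G$ of degree $m$ at the origin is not zero.
\medskip

\noindent
No extra regularity is required when $m=2$. Write
$$
G_m(s,\zeta)=\sum_{i=0}^ks^{m-i}g_i(\zeta),\qquad g_k\not\equiv0,
$$
where $g_i$ is an $\R^{1+n}$-valued homogeneous polynomial of degree $i$. We attach to $G_m$ a closed convex cone and a linear differential operator:
$$
\cK=\big\{b\in\R^{1+n}\ \big|\ s^{m-k}\,b\cdot g_k(\zeta)\ge0\text{ for all }(s,\zeta)\big\},\qquad
P_0\phi=\cD\Big(\phi\, g_0+\frac1m g_1(\nabla\phi)\Big).
$$
By the definition of $G$, one has $g_0=(c,{\bf0})$ and $g_1(\zeta)=({\bf a}\cdot\zeta,S\zeta)$ with a symmetric matrix $S$. Hence, if $k\le1$, then $P_0\neq0$ and $\cD G_m(J\phi)=P_0(\phi^m)$.

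A differential operator in $x$ with real constant coefficients is called \emph{admissible} if it is non-zero and of order at most one, or if it is elliptic of order two and injective on $H^2(\Omega)\cap H_0^1(\Omega)$. We use two conditions.

\begin{itemize}
\item[\bf(E)] Either $k\ge2$ and $\cK$ has empty interior; or $k\le1$, $m$ is odd and $P_0$ is admissible.
\item[\bf(S)] $m$ is even, and one of the following holds: $k\le1$; or $k=2$ and $\cK$ has non-empty interior; or $k>2$ and some $b\in\R^{1+n}$ satisfies $b\cdot g_k(\zeta)>0$ for all $\zeta\ne{\bf0}$.
\end{itemize}

\noindent
If $k\ge2$ and at least one of $m,k$ is odd, then $\cK$ is a proper subspace, so {\bf(E)} is automatic. The main result of this paper is the following. It places no restriction on $\omega$ or $T$.

\begin{theorem}\label{th2}
Let ${\bf(H}_m^+{\bf)}$ and {\bf(E)} hold. There is $\rho>0$ such that, for every compatible $y_0$ with $|y_0|_{3+\delta}\le\rho$, a single control $u^*\in C_0^\infty(\omega_0\times(0,T))$ gives
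$$
y(\cdot,T;u^*)=w(\cdot,T;u^*)=0\quad\text{in }\Omega.
$$
Moreover, for all $\ell\in\mathbb N$,
$$
|u^*|_{C^\ell}\le C_\ell|y_0|_{3+\delta}^{1-2/m}\|y_0\|^{2/m},\qquad|y-w|_{3+\delta}\le C|y_0|_{3+\delta}^m.
$$
\end{theorem}

Under {\bf(S)}, by contrast, the order $m$ in Theorem \ref{th1} cannot be raised for small $\omega$ and $T$.

\begin{theorem}\label{th3}
Let ${\bf(H}_m^+{\bf)}$ and {\bf(S)} hold, and let $x_0\in\Omega$. There are a ball $B_r(x_0)\Subset\Omega$ and $T_0>0$ with the following property. If $\omega\subseteq B_r(x_0)$, $T\le T_0$, $0\not\equiv\phi\in C_0^\infty(B_r(x_0))$ and $M>0$, then there are $c,\varepsilon_0>0$ such that, for $y_0=\varepsilon\phi$ with $0<\varepsilon\le\varepsilon_0$,
$$
|u-v|_{L^1(Q)}\ge c\,\varepsilon^m
$$
whenever $|u|_{1+\delta}\le M\varepsilon$, $v\in L^2(Q)$ and $y(\cdot,T;u)=w(\cdot,T;v)$.
\end{theorem}

For $m=2$, the conditions {\bf(E)} and {\bf(S)} are complementary. This gives the following classification under the assumptions of \cite{KLZ} alone.

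\begin{corollary}\label{cor}
Let ${\bf(H}_2{\bf)}$ hold, let $G_2$ be the quadratic Taylor polynomial of $G$, and set
$$
\cK_2=\{b\in\R^{1+n}\mid b\cdot G_2(0,\zeta)\ge0\text{ for all }\zeta\in\R^n\}.
$$
Exactly one of the following cases occurs. The conclusions concern small compatible $y_0$ and null controls of size $O(|y_0|_{3+\delta})$, as in \eqref{old}.
\begin{enumerate}
\item[(i)] $G_2\equiv0$. For all $\omega$ and $T$, one can achieve $|u^*-v^*|_{1+\delta}+|y-w|_{3+\delta}\le C|y_0|^3_{3+\delta}$.
\item[(ii)] $\cK_2$ has empty interior. For all $\omega$ and $T$, one can achieve $u^*=v^*$.
\item[(iii)] $G_2\not\equiv0$ and $\cK_2$ has non-empty interior. For $\omega$ and $T$ as in Theorem \ref{th3}, the exponent $2$ for $u^*-v^*$ is optimal, even in $L^1(Q)$.
\end{enumerate}
\end{corollary}

Here are some examples. Only the values of the coefficients near the origin matter.
\begin{enumerate}
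\item[(a)] Let $a^{ij}=\delta_{ij}$. For $n\ge2$ and $f=\zeta_1^2-\zeta_2^2$, there is a common control. For $f=|\zeta|^2$, and for the Burgers term $f=s\zeta_1$, case (iii) occurs.
\item[(b)] Let $a^{ij}=(1+|\zeta|^2)^\sigma\delta_{ij}$ with $\sigma\ne0$, and let $f=0$. Then $m=k=3$, so there is a common control in every dimension.
\item[(c)] Let $a^{ij}=(1+s^{m-1})\delta_{ij}$ and $f=0$. Then $k=1$ and $P_0=\Delta/m$. Hence {\bf(E)} holds for odd $m$, and {\bf(S)} holds for even $m$.
\item[(d)] Let $n\ge3$, $a^{ij}=(1+\zeta_{j+1})\delta_{ij}$ with $\zeta_{n+1}=\zeta_1$, and $f=\zeta_1^2-\zeta_2^2$. The components of $G_2(0,\cdot)$ are linearly independent trace-free quadratic forms, so $\cK_2=\{0\}$. By compactness of the unit sphere, this persists under small perturbations of $G_2$. Thus, for $n\ge3$, case (ii) contains a non-empty open set of quadratic parts.
\end{enumerate}

For $m\ge3$, two situations satisfy neither {\bf(E)} nor {\bf(S)}. In the first, $m$ is odd, $k=1$ and $P_0$ is a non-admissible operator of order two. In the second, $m\ge k\ge4$ are even and $\cK$ has interior points, but no $b\cdot g_k$ is positive definite. In these situations we prove only Theorem \ref{th1}. We also do not decide case (iii) for large $\omega$ or $T$, apart from the equations in Remarks \ref{rem1} and \ref{rem2}.

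Local null controllability of quasi-linear parabolic equations is well known; see \cite{LZ,FLTM} and the references in \cite{KLZ}. The estimate \eqref{old} improved an earlier semi-linear estimate of order $3/2$, which is discussed in \cite{KLZ}. Liu, Wang and Zhang \cite{LWZ} have since obtained a second-order approximation for interior optimal controls when the final state is constrained to a ball. The exponent $m$ in Theorem \ref{th1} is the natural outcome of the time-splitting argument of \cite{KLZ}, which we follow; the gain in that theorem lies in the norms.

The results closest to Theorem \ref{th2} concern systems of two heat equations coupled through an odd power of the state. They are due to Coron, Guerrero and Rosier \cite{CGR}, Le Balc'h \cite{LB}, and Le Balc'h and Takahashi \cite{LBT}. From \cite{LB,LBT} we take the idea of first steering one component to zero and then using it as a control for the other. There the coupling is inverted by extracting an odd root, and even powers are excluded by the maximum principle. Our coupling $N$ is a nonlinear differential operator of second order, possibly of even degree, so no such inversion is available. To our knowledge, common controls in this setting, and the classification in Corollary \ref{cor}, are new.

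The proof of Theorem \ref{th2} starts by steering $w$ to zero at time $T/2$. After that time, any control $LY$ with $Y\in C_0^\infty(\omega_0\times(T/2,T))$ gives $w=Y$, while $z=y-w$ solves $Lz=N(Y+z)$. We steer $z$ to zero by means of $Y$, using two mechanisms.

\smallskip
{\it Oscillation.} Under {\bf(E)}, suitable states $Y$ make $\cD G_m(JY)$ imitate a linear control term $Ph$, with $P$ admissible. The imitation has a weak error $\varepsilon$, and its cost is polynomial in $1/\varepsilon$. Producing new control directions by fast oscillations is an idea familiar from Agrachev and Sarychev \cite{AS}. The polynomial bound is what allows an exact result here.

\smallskip
{\it Iteration.} We repeat the approximate step on shrinking time intervals, in the manner of Lebeau and Robbiano \cite{LR}. See \cite{Mar} for a survey of such iterations, including nonlinear ones. The decay accumulated in the earlier steps absorbs every polynomial loss.

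\smallskip
Theorem \ref{th3} rests on a coercive drift, in the spirit of the quadratic obstructions in \cite{BM}.

The paper proceeds as follows. Section \ref{s2} collects estimates for the two equations. Section \ref{s3} derives a low-frequency observability inequality from a Carleman estimate. Section \ref{s4} constructs the oscillating states. Theorems \ref{th1} and \ref{th2} are proved in Section \ref{s5}, and Theorem \ref{th3} and Corollary \ref{cor} in Section \ref{s6}.

\section{Estimates for the quasi-linear and linear equations}\label{s2}

We recall three standard facts. The first is the Schauder estimate \cite[Theorem IV.5.2]{LSU}. Let $i\in\{2,3\}$ and $q_0=Aq_0+F(\cdot,0)=0$ on $\Gamma$. Then the solution of $Lq=F$, $q|_\Sigma=0$, $q(\cdot,0)=q_0$ satisfies
\begin{equation}\label{sch}
|q|_{i+\delta}\le C\big(|q_0|_{i+\delta}+|F|_{i-2+\delta}\big).
\end{equation}

The second is the energy inequality. If $Lq=\cD g$ in $\Omega\times I$, where $I=(t_1,t_2)\subseteq(0,T)$, and $q=0$ on $\Gamma\times I$, then
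\begin{equation}\label{en}
|q|_{V(I)}:=\sup_{t\in I}\|q(t)\|+|Jq|_{L^2(\Omega\times I)}\le C\big(\|q(t_1)\|+|g|_{L^2(\Omega\times I)}\big),
\end{equation}
with $C$ independent of $I$.

The third is a local gradient bound, which follows from the local $W^{2,1}_p$-estimates and the embedding theorem \cite[Sections IV.9--10 and Lemma II.3.3]{LSU}. Let $O\Subset O'$ be bounded open subsets of $\R^n$ and $t_1<t_2<t_3$. Let $q$ be a classical solution in $D=(\Omega\cap O')\times(t_1,t_3)$ of a linear uniformly parabolic equation with H\"older coefficients and right-hand side $F$. If $q=0$ on $(\Gamma\cap O')\times(t_1,t_3)$, then
\begin{equation}\label{loc}
\sup_{(\Omega\cap O)\times(t_2,t_3)}|Jq|\le C\big(|q|_{L^2(D)}+|F|_{L^\infty(D)}\big).
\end{equation}
Here $C$ depends on the sets, the lengths of the intervals, the ellipticity constant and the H\"older norms of the coefficients.

The next lemma is a version of \cite[Proposition 1.1]{KLZ} for general $m$.

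\begin{lemma}\label{wp}
Let ${\bf(H}_m{\bf)}$ hold. There is $\rho_1>0$ such that, if $y_0$ is compatible and $\epsilon:=|y_0|_{3+\delta}+|u|_{1+\delta}\le\rho_1$, then \eqref{NL} has a solution $y$, unique among small solutions, with
\begin{equation}\label{wp1}
|y|_{3+\delta}\le C\epsilon,\qquad |y-w|_{3+\delta}\le C\big(\epsilon^m+|u-v|_{1+\delta}\big).
\end{equation}
Its restriction to $[0,t]$ depends only on $y_0$ and $u|_{[0,t]}$. For $I=(t_1,t_2)\subseteq(0,T)$,
\begin{equation}\label{wp2}
|y|_{V(I)}\le C\big(\|y(t_1)\|+|u|_{L^2(\Omega\times I)}\big).
\end{equation}
\end{lemma}

\begin{proof}
We have
\begin{equation}\label{Nform}
N(z)=G^0(Jz)+\sum_{j=1}^n(\nabla G^j)(Jz)\cdot Jz_{x_j},
\end{equation}
and $|D^iG(X)|\le C|X|^{\max\{m-i,0\}}$ for $|X|\le1$ and $i\le3$. If $g\in C^2$ and $|Z|_{1+\delta}\le R\le1$, the chain rule gives $|g(Z)|_{1+\delta}\le C\sum_{i=0}^2R^i\sup_{|X|\le R}|D^ig(X)|$. Therefore, for small $R$ and $|z|_{3+\delta},|\tilde z|_{3+\delta}\le R$,
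\begin{equation}\label{Nest}
|N(z)|_{1+\delta}\le CR^m,\qquad|N(z)-N(\tilde z)|_\delta\le CR|z-\tilde z|_{2+\delta}.
\end{equation}
The second bound uses $\nabla G\in C^2$ and $\nabla G(0)=0$.

The set $\{z\mid |z|_{3+\delta}\le C_1\epsilon,\ z(\cdot,0)=y_0\}$ is complete for the metric of $|\cdot|_{2+\delta}$. Map $z$ to the solution of $Ly=N(z)+\xi_0u$, $y|_\Sigma=0$, $y(\cdot,0)=y_0$. By \eqref{sch} and \eqref{Nest}, this is a contraction of the set into itself if $C_1$ is large and $\rho_1$ is small. Its fixed point is the solution. Applying \eqref{sch} to $L(y-w)=N(y)+\xi_0(u-v)$ completes the proof of \eqref{wp1}.

On the range of $Jy$, the Lipschitz constant of $G$ is at most $C\rho_1$. Thus the nonlinear term can be absorbed when \eqref{en} is applied to $y$ or to the difference of two small solutions. This proves the other assertions.
\end{proof}

At a positive time, the difference of the states is controlled by weaker norms of the data.

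\begin{lemma}\label{half}
In Lemma \ref{wp}, let $v=u$. If $\rho_1$ is small enough, then
$$
\|y(T/2)-w(T/2)\|\le C\epsilon^{m-2}\big(\|y_0\|+|u|_{L^\infty(Q)}\big)^2.
$$
\end{lemma}

\begin{proof}
Put $\epsilon_0=\|y_0\|+|u|_{L^\infty(Q)}$. By \eqref{wp2}, $|Jy|_{L^2(Q)}\le C\epsilon_0$. Write $G^0(Jy)=\int_0^1(\nabla G^0)(\sigma Jy)\,d\sigma\cdot Jy$ in \eqref{Nform}. This shows that $y$ solves a linear uniformly parabolic equation with right-hand side $\xi_0u$ and coefficients bounded in the H\"older norm. Hence \eqref{loc}, with $O\supseteq\overline\Omega$, gives $|Jy|\le C\epsilon_0$ for $t\ge T/4$.

Let $\|\phi\|=1$ and $p(t)=e^{(T/2-t)A}\phi$. Then $|Jp|_{L^2(\Omega\times(0,T/2))}\le C$, and $|Jp|\le C$ for $t\le T/4$. By duality,
$$
\big|(y(T/2)-w(T/2),\phi)\big|=\Big|\int_0^{T/2}\!\!\int_\Omega G(Jy)\cdot\cD^*p\,dxdt\Big|\le C\epsilon^{m-2}\int_0^{T/2}\!\!\int_\Omega|Jy|^2|Jp|\,dxdt.
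$$
Use the pointwise bound for $Jp$ on $(0,T/4)$ and the one for $Jy$ on $(T/4,T/2)$. The last integral is then at most $C\epsilon_0^2$.
\end{proof}

\section{Low-frequency observability for linear parabolic equations}\label{s3}

Fix balls $B\Subset B'\Subset\omega_0$. We use the Carleman estimate of Fursikov and Imanuvilov \cite{FI}, with the dependence on time given in \cite[Lemma 1.3]{FG}. Make a linear change of variables, fix the second large parameter, and take the first one to be a fixed large multiple of the length of the time interval. The estimate then takes the following form.

\begin{lemma}\label{carl}
There are $\varphi\in C^2(\overline\Omega)$, with $\varphi>0$ in $\Omega$ and $\varphi=0$, $\nabla\varphi\ne0$ on $\Gamma$, and constants $\beta>\max\varphi$ and $C$, such that the following holds. For $\tau\in(0,1]$, set $\gamma(t)=\frac{\tau}{t(\tau-t)}$ and $\theta=e^{-\gamma(t)(\beta-\varphi(x))}$. Then every $q\in C^2(\overline\Omega\times[0,\tau])$ vanishing on $\Gamma\times[0,\tau]$ satisfies
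$$
\int_0^\tau\!\!\int_\Omega\theta^2\gamma^3q^2\,dxdt\le C\int_0^\tau\!\!\int_\Omega\theta^2|Lq|^2\,dxdt+C\int_0^\tau\!\!\int_B\theta^2\gamma^3q^2\,dxdt.
$$
\end{lemma}

We need to observe a solution $p$ through $P^*p$, where $P^*$ is the formal adjoint of an admissible operator. The difficulty is that $P^*p$ satisfies no boundary condition. Related inequalities were obtained by Guerrero \cite{Gue} and by Duprez and Lissy \cite{DL}. We give a direct proof of the version needed here. Let $E_\lambda$ be the span of the Dirichlet eigenfunctions of $-A$ with eigenvalues at most $\lambda$.

\begin{proposition}\label{obs}
Let $P$ be admissible. For all large $\lambda$, with $\tau=\lambda^{-9/10}$,
\begin{equation}\label{obs1}
\|p_0\|\le e^{C/\tau}\,|P^*e^{tA}p_0|_{L^2(B\times(0,\tau))},\qquad\forall\,p_0\in E_\lambda.
\end{equation}
\end{proposition}

\begin{proof}
Put $d=\lambda^{-7/9}$. Since $\varphi$ is comparable to the distance to $\Gamma$, there is $C_0$ such that $\varphi\ge3d$ outside the layer $\Omega_d=\{x\in\Omega\mid\operatorname{dist}(x,\Gamma)<C_0d\}$.

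\smallskip
{\bf Step 1.} We show that, for large $\lambda$,
\begin{equation}\label{layer}
\|\phi\|\le C|P^*\phi|_{L^2(\Omega\setminus\Omega_d)},\qquad\forall\,\phi\in E_\lambda.
\end{equation}
Integration along the normals to $\Gamma$ gives
$$
|g|^2_{L^2(\Omega_d)}\le Cd\,\|g\|\,|g|_{H^1(\Omega)}\quad(g\in H^1(\Omega)),\qquad
|g|_{L^2(\Omega_d)}\le Cd\,|\nabla g|_{L^2(\Omega_d)}\quad(g\in H_0^1(\Omega)).
$$
By elliptic regularity, $|\phi|_{H^i}$ is equivalent to $\|(-A)^{i/2}\phi\|$ on $E_\lambda$ for $i\le3$, uniformly in $\lambda$. Thus $|\phi|_{H^{i+1}}\le C\lambda^{1/2}|\phi|_{H^i}$ for $i=0,1,2$.

Suppose that $P^*=c+{\bf a}\cdot\nabla\neq0$, and fix $\sigma\in\R$ with $c\ne\sigma|{\bf a}|^2/2$. We have
$$
\int_\Omega e^{\sigma{\bf a}\cdot x}\phi P^*\phi\,dx=\Big(c-\frac{\sigma|{\bf a}|^2}2\Big)\int_\Omega e^{\sigma{\bf a}\cdot x}\phi^2dx.
$$
Splitting the integral on the left, we obtain
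$$
\|\phi\|^2\le C\|\phi\|\,|P^*\phi|_{L^2(\Omega\setminus\Omega_d)}+Cd\,|\nabla\phi|_{L^2(\Omega_d)}^2.
$$
The last term is at most $Cd^2\lambda^{3/2}\|\phi\|^2=C\lambda^{-1/18}\|\phi\|^2$, and can be absorbed.

Suppose that $P$ is elliptic of order two. By the Fredholm alternative, $P^*$ is also injective on $H^2\cap H_0^1$. Hence
$$
|\phi|_{H^2}^2\le C\|P^*\phi\|^2\le C|P^*\phi|^2_{L^2(\Omega\setminus\Omega_d)}+Cd\lambda^{1/2}|\phi|_{H^2}^2,
$$
and again the last term can be absorbed. This proves \eqref{layer}.

\smallskip
{\bf Step 2.} Let $p(t)=e^{tA}p_0$. Take $\chi\in C^\infty(\R;[0,1])$ equal to $0$ on $(-\infty,1/2]$ and to $1$ on $[1,\infty)$. We apply Lemma \ref{carl} to $q=\chi(\varphi/d)P^*p$.

Since $P^*$ commutes with $L$, the function $Lq$ is supported where $\varphi\le d$. On this set $\theta\le e^{-4(\beta-d)/\tau}$. Moreover,
$$
\|Lq(t)\|\le Cd^{-2}|p(t)|_{H^3}\le Cd^{-2}\lambda^{3/2}\|p_0\|.
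$$
If $|t-\tau/2|\le d\tau$ and $x\in\Omega\setminus\Omega_d$, then $q=P^*p$ and, for small $d$,
$$
\gamma(\beta-\varphi)\le\frac4\tau\cdot\frac{\beta-3d}{1-4d^2}\le\frac4\tau(\beta-2d).
$$
Also $\gamma\ge1$ and $\theta^2\gamma^3\le C$ everywhere. Using \eqref{layer} and $\|p(t)\|\ge e^{-\lambda\tau}\|p_0\|$, we arrive at
$$
d\tau e^{-2\lambda\tau}\|p_0\|^2\le Cd^{-4}\lambda^3e^{-8d/\tau}\|p_0\|^2+Ce^{8\beta/\tau}|P^*p|^2_{L^2(B\times(0,\tau))}.
$$
Now $d/\tau=\lambda^{11/90}$, while $\lambda\tau=\lambda^{9/90}$. So the first term on the right is absorbed for large $\lambda$, and \eqref{obs1} follows.
\end{proof}

\section{The oscillation method for approximate controllability}\label{s4}

We treat an additive control and a control acting through the nonlinearity at the same time. Set
$$
N_1(\phi)=\phi,\qquad N_m(\phi)=\cD G_m(J\phi).
$$
In this section and the next, \emph{either $\mu=1$, or $\mu=m$ and the conditions ${\bf(H}_m^+{\bf)}$ and {\bf(E)} hold}. In both cases $N_\mu$ is local, translation invariant and homogeneous of degree $\mu$.

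We first show that $N_\mu$ produces point sources of both signs at a polynomial cost.

\begin{lemma}\label{osc}
There are an admissible operator $P$ and $\kappa_0>0$ with the following property. For each $\varepsilon\in(0,1)$ there are $\psi_\varepsilon^+,\psi_\varepsilon^-\in C_0^\infty((0,\varepsilon)^n)$ such that $|\psi_\varepsilon^\pm|_{C^\ell}\le C_\ell\,\varepsilon^{-\kappa_0(1+\ell)}$ for all $\ell$, and
\begin{equation}\label{osc1}
\Big|\int N_\mu(\psi_\varepsilon^\pm)\,\phi\,dx\mp P^*\phi(0)\Big|\le C\varepsilon|\phi|_{C^3},\qquad\forall\,\phi\in C^3([0,\varepsilon]^n).
\end{equation}
\end{lemma}

\begin{proof}
Suppose that $\mu=1$, or that $\mu=m$ and $k\le1$. Then $\mu$ is odd and $N_\mu(\psi)=P(\psi^\mu)$, with $P=1$ or $P=P_0$. It suffices to take $\psi_\varepsilon^\pm=\pm\varepsilon^{-n/\mu}\chi(x/\varepsilon)$, where $\chi\in C_0^\infty((0,1)^n)$ and $\int\chi^\mu dx=1$.

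From now on, $\mu=m$, $k\ge2$, and $\cK$ has empty interior.

\smallskip
{\bf Step 1.} The choice of $P$. Let $\mathcal C$ be the convex cone generated by the vectors $s^{m-k}g_k(\be)$ with $s=\pm1$ and $|\be|=1$. Its dual cone is $\cK$. Being convex with empty interior, $\cK$ lies in a hyperplane $b_*^\perp$ with $b_*\ne0$. By the bipolar theorem, both $b_*$ and $-b_*$ belong to $\overline{\mathcal C}$. Define $P\phi=\cD(\phi\, b_*)$. Then $P$ is admissible, and $P^*\phi=b_*\cdot\cD^*\phi$.

Fix a sign. By Carath\'eodory's theorem, for every $\varepsilon>0$ there are $c_i\ge0$, $s_i\in\{-1,1\}$ and unit vectors $\be_i$ such that
\begin{equation}\label{cone}
\Big|\sum_{i=0}^nc_is_i^{m-k}g_k(\be_i)\mp b_*\Big|\le\varepsilon.
\end{equation}
The infimum of $\sum_ic_i$ over all such choices is finite and non-increasing in $\varepsilon$. By the Tarski--Seidenberg theorem, it is a semi-algebraic function of $1/\varepsilon$. A semi-algebraic function on a half-line grows at most polynomially \cite[Proposition 2.6.1]{BCR}. So there are $C_1,\kappa_1\ge1$ such that, for every $\varepsilon\in(0,1)$, \eqref{cone} can be achieved with
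$$
\sum_{i=0}^nc_i\le R:=C_1\varepsilon^{-\kappa_1}.
$$

{\bf Step 2.} The profile. There is a smooth $1$-periodic function $\vartheta$ such that $\Theta:=\vartheta^{m-k}(\vartheta')^k$ has mean $1$. Indeed, let $g\ge0$ be a smooth periodic bump of mean $1$. Since $k\ge2$, we have $\int_0^1(g-1)^k>0$ if $g$ is concentrated enough. Take a primitive of $g-1$, add a large constant, and multiply by a suitable positive number.

\smallskip
{\bf Step 3.} The construction. Fix $\chi_0,\dots,\chi_n\in C_0^\infty((0,1)^n)$ with disjoint supports and $\int\chi_i^mdx=1$. Put $r=\varepsilon/R$, $\alpha_i=(c_ir^{2k-n})^{1/m}$ and
$$
\psi(x)=\psi^\pm_\varepsilon(x)=\sum_{i=0}^n\alpha_is_i\,\chi_i\Big(\frac xr\Big)\,\vartheta\Big(\frac{s_i\be_i\cdot x}{r^2}\Big).
$$
Then $|\psi|_{C^\ell}\le C_\ell Rr^{-n-2\ell}$, which is a bound of the required form.

On the support of the $i$-th term, $\nabla\psi=\alpha_ir^{-2}(\chi_i\vartheta'\be_i+O(r))$. Thus $\psi^{m-l}g_l(\nabla\psi)=O(c_ir^{2-n})$ for $l<k$, and
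$$
G_m(J\psi)=c_ir^{-n}\Big[\chi_i^m\Big(\frac xr\Big)\Theta\Big(\frac{s_i\be_i\cdot x}{r^2}\Big)s_i^{m-k}g_k(\be_i)+O(r)\Big].
$$
The function $\Theta-1$ has a bounded primitive. One integration by parts therefore gives $\int\chi_i^m(x)\Theta(s_i\be_i\cdot x/r)\,dx=1+O(r)$. Together with \eqref{cone} and $Rr=\varepsilon$, this yields
$$
\int|G_m(J\psi)|\,dx\le CR,\qquad\Big|\int G_m(J\psi)\,dx\mp b_*\Big|\le C\varepsilon.
$$
Finally, $\int N_m(\psi)\phi\,dx=\int G_m(J\psi)\cdot\cD^*\phi\,dx$, and $|\cD^*\phi-\cD^*\phi(0)|\le Cr|\phi|_{C^2}$ on the support of $\psi$. Using $Rr=\varepsilon$ once more, we obtain \eqref{osc1}.
\end{proof}

We now superpose these point sources. For integers $j\ge1$, set
$$
\eta_j=e^{-j^{37}}.
$$

\begin{proposition}\label{step}
There are $j_*\in\mathbb N$ and $\kappa>0$ such that the following holds for all $j\ge j_*$ and $z_0\in L^2(\Omega)$. There is $Y\in C_0^\infty(B'\times(0,j^{-2}))$ with
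\begin{equation}\label{step1}
|Y|_{C^\ell}\le C_\ell\,\eta_j^{-\kappa(1+\ell)}\|z_0\|^{1/\mu},\qquad\forall\,\ell\in\mathbb N,
\end{equation}
for which the solution of $LZ=N_\mu(Y)$, $Z|_\Gamma=0$, $Z(0)=z_0$ satisfies
\begin{equation}\label{step2}
\|Z(j^{-2})\|\le\tfrac12\eta_j\|z_0\|.
\end{equation}
\end{proposition}

\begin{proof}
By homogeneity, we may assume that $\|z_0\|=1$. Put
$$
S=j^{-2},\qquad\lambda=j^{40},\qquad\tau=\lambda^{-9/10}=j^{-36},\qquad\varepsilon=\eta_j^2.
$$

{\bf Step 1.} By Proposition \ref{obs} and the Riesz representation theorem, there is $h\in L^2(B\times(0,\tau))$ with $|h|_{L^2}\le e^{Cj^{36}}$ and
\begin{equation}\label{hum}
(z_0,e^{\tau A}p_0)+\int_0^\tau\!\!\int_Bh\,P^*e^{(\tau-t)A}p_0\,dxdt=0,\qquad\forall\,p_0\in E_\lambda.
\end{equation}
Extend $h$ by zero. Consider the cubes $D_\nu=(x_\nu,t_\nu)+(0,\varepsilon)^{n+1}$, with $(x_\nu,t_\nu)\in\varepsilon\mathbb Z^{n+1}$, that meet $B\times(0,\tau)$. Put $h_\nu=\int_{D_\nu}h\,dxdt$. For large $j$, these cubes lie in $B'\times(0,S/2)$, and $|h_\nu|\le\varepsilon|h|_{L^2}\le1$.

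Fix $0\le\varrho\in C_0^\infty(0,1)$ with $\int\varrho^\mu dt=1$, and define
$$
Y(x,t)=\sum_{h_\nu\ne0}\Big(\frac{|h_\nu|}\varepsilon\Big)^{1/\mu}\varrho\Big(\frac{t-t_\nu}\varepsilon\Big)\,\psi_\varepsilon^{\operatorname{sgn}h_\nu}(x-x_\nu).
$$
The terms have disjoint supports. Hence Lemma \ref{osc} gives \eqref{step1} with $\kappa=2\kappa_0+2$.

\smallskip
{\bf Step 2.} Let $\|\phi\|=1$ and $p(t)=e^{(S-t)A}\phi$. For $t\le S/2$ we have $\|A^ip(t)\|\le C_iS^{-i}$. Interior elliptic regularity and $p_t=-Ap$ then give
$$
\Lambda:=|p|_{C^3(\overline{B'}\times[0,S/2])}\le Cj^C.
$$
By \eqref{osc1} and the homogeneity of $N_\mu$, each of the integrals $\int_{D_\nu}N_\mu(Y)p$ and $\int_{D_\nu}hP^*p$ differs from $h_\nu P^*p(x_\nu,t_\nu)$ by at most $C\varepsilon\Lambda\int_{D_\nu}|h|$. Since $(Z(S),\phi)=(z_0,p(0))+\iint N_\mu(Y)p$, summing over $\nu$ yields
\begin{equation}\label{dual}
|(Z(S),\phi)|\le\Big|(z_0,p(0))+\int_0^\tau\!\!\int_BhP^*p\,dxdt\Big|+C\varepsilon\Lambda|h|_{L^2}.
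\end{equation}
The expression inside the absolute value on the right is linear in $\phi$. By \eqref{hum}, it vanishes on $E_\lambda$. The component $\phi'$ of $\phi$ orthogonal to $E_\lambda$ satisfies $|e^{(S-t)A}\phi'|_{H^2}\le C\lambda e^{-\lambda S/2}$ for $t\le S/2$. Thus \eqref{dual} implies
$$
\|Z(S)\|\le Ce^{Cj^{36}}\big(j^{40}e^{-j^{38}/2}+j^Ce^{-2j^{37}}\big).
$$
This is at most $\eta_j/2$ for large $j$.
\end{proof}

\section{The iteration method for controllability approximation}\label{s5}

We now pass from Proposition \ref{step} to an exact result for \eqref{NL}. Write
$$
\mathcal B_1Y=Y,\qquad\mathcal B_mY=LY.
$$

\begin{proposition}\label{iter}
Let ${\bf(H}_m{\bf)}$ hold, let $\mu$ be as in Section \ref{s4}, and fix $0\le T_1<T_2\le T$. There is $\rho_2\in(0,\rho_1]$ with the following property. Suppose that $y_0$ is compatible, $u^0=0$ for $t\ge T_1$, and $|y_0|_{3+\delta}+|u^0|_{1+\delta}\le\rho_2$. Put $r=\|y(T_1;u^0)\|$. Then there is $Y\in C_0^\infty(\omega_0\times(T_1,T_2))$ such that Lemma \ref{wp} applies to the control $u^0+\mathcal B_\mu Y$, and
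$$
y(T_2;u^0+\mathcal B_\mu Y)=0,\qquad|Y|_{C^\ell}\le C_\ell\, r^{1/\mu}\quad(\ell\in\mathbb N).
$$
The constants may depend on $T_2-T_1$.
\end{proposition}

\begin{proof}
Choose $j_0\ge j_*$ with $\sum_{j\ge j_0}j^{-2}<T_2-T_1$, and set
$$
t_{j_0}=T_1,\quad t_{j+1}=t_j+j^{-2},\quad I_j=(t_j,t_{j+1}),\qquad\pi_{j_0}=1,\quad\pi_{j+1}=\eta_j\pi_j.
$$
Then $t_j\uparrow t_\infty<T_2$. Since $-\log\pi_j\sim j^{38}/38$, whereas $-\log\eta_j=j^{37}$, we have
\begin{equation}\label{sum}
\sum_{j\ge j_0}\eta_j^{-a}\,\pi_j^{a'}<\infty\qquad\text{for all }a,a'>0.
\end{equation}
Note that $r\le C\rho_2$. All constants below are independent of $j$ and $\rho_2$.

We construct by induction $Y_j\in C_0^\infty(B'\times I_j)$ such that, with $u_j=u^0+\sum_{j_0\le i<j}\mathcal B_\mu Y_i$,
\begin{equation}\label{ind}
\|y(t_j;u_j)\|\le r\pi_j,\qquad|Y_j|_{C^\ell}\le C_\ell\,\eta_j^{-\kappa(1+\ell)}(r\pi_j)^{1/\mu}.
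\end{equation}
Here $C_\ell$ is the constant in \eqref{step1}. The first inequality holds for $j=j_0$.

\smallskip
{\bf Step 1.} Suppose that the $Y_i$ with $i<j$ have been chosen and that the first inequality in \eqref{ind} holds for $j$. Apply Proposition \ref{step} on $I_j$ with $z_0=y(t_j;u_j)$. This gives functions $Y_j$ and $Z$, and the second inequality in \eqref{ind}. By \eqref{sum},
\begin{equation}\label{tot}
\sum_{i=j_0}^j|Y_i|_{C^\ell}\le C'_\ell\, r^{1/\mu}.
\end{equation}
In particular, $|y_0|_{3+\delta}+|u_{j+1}|_{1+\delta}\le C\rho_2^{1/\mu}\le\rho_1$ for small $\rho_2$. So $y=y(\cdot\,;u_{j+1})$ exists on $[0,T]$. It satisfies $|y|_{3+\delta}\le C\rho_2^{1/\mu}$ and $y(t_j)=z_0$.

\smallskip
{\bf Step 2.} On $I_j$, put $z=y$ if $\mu=1$, and $z=y-Y_j$ if $\mu=m$. Then $z=y$ at both ends of $I_j$, and
\begin{equation}\label{small}
\sup_{t\in I_j}\big(|z(t)|_{C^2(\overline\Omega)}+|Y_j(t)|_{C^2(\overline\Omega)}\big)\le C\rho_2^{1/\mu}.
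\end{equation}
Since $\xi_0=1$ on $B'$,
$$
Lz=N_\mu(Y_j)+\cD\mathcal R,\qquad
\mathcal R=\begin{cases}G(Jz)&\text{if }\mu=1,\\ G(JY_j+Jz)-G_m(JY_j)&\text{if }\mu=m.\end{cases}
$$
In both cases, Taylor's formula gives
\begin{equation}\label{rem}
|\mathcal R|\le C\big(|JY_j|+|Jz|\big)|Jz|+C|JY_j|^{\mu+1}.
\end{equation}

Set $\sigma_j=\eta_j^{-2\kappa\mu}r\pi_j$. By \eqref{sum}, $\sigma_j\le Cr\le1$. By \eqref{ind}, $\|z_0\|\le\sigma_j$ and $|JY_j|\le C\sigma_j^{1/\mu}$. Hence $N_\mu(Y_j)=\cD g$ with $|g|\le C\sigma_j$.

Apply \eqref{en} to $z$. For small $\rho_2$, the first term in \eqref{rem} is absorbed thanks to \eqref{small}, and we get
$$
|z|_{V(I_j)}\le C\sigma_j.
$$
The Gagliardo--Nirenberg inequality and \eqref{small} now give, for $t\in I_j$,
$$
|Jz(t)|_{L^\infty(\Omega)}\le C\|z(t)\|^{\frac2{n+4}}\,|z(t)|_{C^2(\overline\Omega)}^{\frac{n+2}{n+4}}\le C\sigma_j^{\frac2{n+4}}.
$$
Returning to \eqref{rem}, we find
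$$
|\mathcal R|_{L^2(\Omega\times I_j)}\le C\sigma_j^{1+\alpha},\qquad\alpha=\min\Big\{\frac1\mu,\frac2{n+4}\Big\}.
$$

{\bf Step 3.} We have $L(z-Z)=\cD\mathcal R$ and $(z-Z)(t_j)=0$. By \eqref{en} and \eqref{step2},
$$
\|y(t_{j+1})\|\le\tfrac12\eta_jr\pi_j+C\sigma_j^{1+\alpha}
=r\pi_{j+1}\Big(\tfrac12+Cr^\alpha\eta_j^{-1-2\kappa\mu(1+\alpha)}\pi_j^\alpha\Big).
$$
By \eqref{sum}, the last factor is at most $\frac12+Cr^\alpha$, uniformly in $j$. It is therefore at most $1$ for small $\rho_2$. This closes the induction.

\smallskip
{\bf Step 4.} By \eqref{tot}, the series $Y=\sum_{j\ge j_0}Y_j$ converges in every $C^\ell$ and satisfies the stated bounds. Its support is a compact subset of $\overline{B'}\times(T_1,t_\infty]$. As in Step 1, Lemma \ref{wp} applies to $u^0+\mathcal B_\mu Y$.

This control equals $u_j$ on $[0,t_j]$. So the corresponding solution satisfies $\|y(t_j)\|\le r\pi_j$ for all $j$, and hence $y(t_\infty)=0$. By \eqref{wp2}, it stays at zero afterwards.
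\end{proof}

We can now prove the first two theorems.

\begin{proof}[Proof of Theorems \ref{th1} and \ref{th2}]
Let $|y_0|_{3+\delta}\le\rho$, with $\rho$ small.

\smallskip
{\bf Step 1.} The interval $[0,T/2]$. Equation \eqref{LIN} is the special case $G=0$ of \eqref{NL}. Apply Proposition \ref{iter} to it, with $\mu=1$, $u^0=0$ and $(T_1,T_2)=(0,T/2)$. We obtain $v_1\in C_0^\infty(\omega_0\times(0,T/2))$ with
$$
w(T/2;v_1)=0,\qquad|v_1|_{C^\ell}\le C_\ell\|y_0\|.
$$
Following \cite{KLZ}, we use the same control in \eqref{NL}. By Lemma \ref{half},
\begin{equation}\label{rr}
r:=\|y(T/2;v_1)\|\le C|y_0|_{3+\delta}^{m-2}\|y_0\|^2.
\end{equation}
For small $\rho$, Proposition \ref{iter} applies to \eqref{NL} with $u^0=v_1$ and $(T_1,T_2)=(T/2,T)$.

\smallskip
{\bf Step 2.} The interval $[T/2,T]$ for Theorem \ref{th1}. Take $\mu=1$, and set $v^*=v_1$ and $u^*=v_1+Y$. Both final states vanish, and $|u^*-v^*|_{C^\ell}\le C_\ell r$. The bounds for the controls follow from \eqref{rr}. The bound for $y-w$ follows from \eqref{wp1}.

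\smallskip
{\bf Step 3.} The interval $[T/2,T]$ for Theorem \ref{th2}. Take $\mu=m$, and set $u^*=v_1+LY$. Then $y(T;u^*)=0$. Since $w(T/2;u^*)=0$ and $\xi_0LY=LY$, we have $w(\cdot\,;u^*)=Y$ on $[T/2,T]$. Hence $w(T;u^*)=0$ as well.

Moreover, $|u^*|_{C^\ell}\le C_\ell(\|y_0\|+r^{1/m})$, which gives the stated bound by \eqref{rr}. The bound for $y-w$ is \eqref{wp1} with $u=v=u^*$.
\end{proof}

\section{Optimality of the approximation order}\label{s6}

Let $p$ be a classical solution of $p_t+Ap=0$ in $Q$ with $p|_\Sigma=0$. If $y(T;u)=w(T;v)$, then testing the equation of $y-w$ with $p$ gives
\begin{equation}\label{id}
\int_Q\xi_0(v-u)p\,dxdt=\int_QG(Jy)\cdot\cD^*p\,dxdt.
\end{equation}
We shall choose $p$ so that the leading part of the right-hand side is coercive.

\begin{proof}[Proof of Theorem \ref{th3}]
Write $B_r=B_r(x_0)$, and assume that $T\le1$ and $r\le1$. In Steps 1 and 2, the constants do not depend on $\omega$ or $T$, and only $C_r$ depends on $r$.

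For $W\in C^{2,1}(\overline Q)$ with $W|_\Sigma=0$, integration by parts gives
\begin{equation}\label{Phi}
\int_QG_m(JW)\cdot\cD^*p\,dxdt=\int_Q\Phi\,dxdt,\qquad
\Phi=W^mP_0^*p+\sum_{i=2}^kW^{m-i}g_i(\nabla W)\cdot\cD^*p.
\end{equation}

{\bf Step 1.} The choice of $p$. Suppose first that $k\ge2$. By {\bf(S)}, both $m$ and $k$ are even. We claim that there are $b_0\in\R^{1+n}$, a unit vector $\be$ and $c_0>0$ such that, for all $b$ near $b_0$,
\begin{equation}\label{pos}
\sum_{i=2}^ks^{m-i}\,b\cdot g_i(\zeta)\ge c_0s^{m-k}(\be\cdot\zeta)^k-Cs^m,\qquad\forall\,(s,\zeta)\in\R^{1+n}.
\end{equation}
If $k=2$, take an interior point $b_0$ of $\cK$ with $b_0\cdot g_2\not\equiv0$. This is possible because the excluded vectors form a proper subspace. For $b$ near $b_0$ we have $b-b_0/2\in\cK$. Hence $b\cdot g_2(\zeta)\ge\frac12b_0\cdot g_2(\zeta)\ge c_0(\be\cdot\zeta)^2$ for a suitable eigenvector $\be$.

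If $k>2$, take the vector given by {\bf(S)}. For $b$ near it, $b\cdot g_k(\zeta)\ge2c_0|\zeta|^k$. The terms with $i<k$ are handled by Young's inequality, and \eqref{pos} follows with any $\be$.

Choose $\phi_0\in C_0^\infty(\Omega)$ with $\cD^*\phi_0(x_0)=b_0$ if $k\ge2$, and with $P_0^*\phi_0(x_0)=2$ if $k\le1$. The latter is possible since $P_0\ne0$. Set $p(t)=e^{(T-t)A}\phi_0$.

The function $e^{tA}\phi_0$ belongs to $C^{2,1}(\overline\Omega\times[0,1])$. Hence $|\Phi|\le C|JW|^m$ in $Q$. By continuity, there are also $r_0,T_*>0$, with $B_{r_0}\Subset\Omega$, such that for $T\le T_*$,
\begin{equation}\label{in}
\Phi\ge\begin{cases}W^m&\text{if }k\le1,\\ c_0W^{m-k}(\be\cdot\nabla W)^k-CW^m&\text{if }k\ge2,\end{cases}\qquad\text{in }B_{r_0}\times(0,T).
\end{equation}

{\bf Step 2.} Coercivity. Let $2r\le r_0$, and suppose in addition that $LW$ and $W(\cdot,0)$ vanish for $x\notin B_r$. Put
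$$
I=\int_QW^mdxdt,\qquad I'=\int_0^T\!\!\int_{\Omega\setminus B_{2r}}|JW|^mdxdt.
$$
Outside $\overline{B_r}$, the extension of $W$ by zero to $t<0$ is a classical solution of $LW=0$. Apply \eqref{loc} to it with $(t_1,t_2,t_3)=(T-2,T-1,T)$. We get $|JW|\le C_r|W|_{L^2(Q)}\le C_rI^{1/m}$ outside $B_{2r}$. Consequently,
\begin{equation}\label{out}
I'\le C_rTI.
\end{equation}

If $k\le1$, then \eqref{in} gives $\int_Q\Phi\ge I-CI'$, and we fix any $r$ as above.

If $k\ge2$, we use the identity
$$
I=-m\int_Q\be\cdot(x-x_0)\,W^{m-1}\,\be\cdot\nabla W\,dxdt.
$$
Young's inequality on $B_{2r}$ turns it into
$$
I\le Cr^k\int_0^T\!\!\int_{B_{2r}}W^{m-k}(\be\cdot\nabla W)^kdxdt+CI'.
$$
With \eqref{in}, this gives $\int_Q\Phi\ge(c_1r^{-k}-C)I-Cr^{-k}I'$ for some $c_1>0$. We fix $r$ so small that $c_1r^{-k}-C\ge1$.

In both cases, \eqref{Phi} and \eqref{out} provide $T_0\le\min\{1,T_*\}$ such that, for $T\le T_0$,
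\begin{equation}\label{coer}
\int_QG_m(JW)\cdot\cD^*p\,dxdt\ge\frac12\int_QW^mdxdt.
\end{equation}

{\bf Step 3.} Let $\omega,T,\phi,M,u$ and $v$ be as in the theorem. The constants may now depend on $\xi_0,T,\phi$ and $M$. Let $W$ be the solution of \eqref{LIN} with initial value $\phi$ and control $u/\varepsilon$. Step 2 applies to $W$.

By \eqref{sch}, $|W|_{3+\delta}\le C$. In particular $|W_t|\le C$. Since $W(\cdot,0)=\phi\not\equiv0$, it follows that $\int_QW^m\ge c_2>0$, uniformly in $u$ and $\varepsilon$.

By \eqref{wp1}, $|y-\varepsilon W|_{3+\delta}\le C\varepsilon^2$. Hence $G(Jy)=\varepsilon^mG_m(JW)+O(\varepsilon^{m+1})$ uniformly in $Q$. From \eqref{id} and \eqref{coer},
$$
C|u-v|_{L^1(Q)}\ge\tfrac12c_2\varepsilon^m-C\varepsilon^{m+1}.
$$
This proves the theorem.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
If $G_2\equiv0$, then $\cK_2=\R^{1+n}$ and ${\bf(H}_3{\bf)}$ holds. So (i) follows from Theorem \ref{th1}.

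Otherwise ${\bf(H}_2^+{\bf)}$ holds. We have $\cK_2=\R^{1+n}$ if $k\le1$, and $\cK_2=\cK$ if $k=2$. Therefore {\bf(E)} holds when $\cK_2$ has empty interior, and {\bf(S)} holds when it does not. Theorem \ref{th2} gives (ii), and Theorems \ref{th1} and \ref{th3} give (iii).
\end{proof}

In the two remarks below, $\lambda_1$ is the first Dirichlet eigenvalue of $-A$, and $\phi_1>0$ is a corresponding eigenfunction.

\begin{remark}\label{rem1}
For some equations the lower bound needs no restriction on $\omega$ or $T$. Let ${\bf(H}_m^+{\bf)}$ hold with $m$ even, $k\le1$ and $P_0=\alpha A+c$, where $c\ne\alpha\lambda_1$. This covers example $(c)$ for even $m$. For one choice of sign, $p=\pm e^{\lambda_1t}\phi_1$ satisfies $P_0^*p>0$ in $Q$. By \eqref{Phi}, Step $3$ above then applies for every $\omega$, every $T$ and every non-zero $\phi\in C_0^\infty(\Omega)$.
\end{remark}

\begin{remark}\label{rem2}
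For $m=2$, the factor $\|y_0\|^2$ in Theorem \ref{th1} cannot in general be replaced by the square of a weaker norm such as that of $H^{-\sigma}(\Omega)$, $\sigma>0$. Take $a^{ij}=\delta_{ij}$ and $f=-s^2-|\zeta|^2$. Fix $\chi\in C_0^\infty(\Omega\setminus\operatorname{supp}\xi_0)$ equal to $1$ on a ball, and let $y_0$ be supported in that ball. Let $u,v$ be any null controls, with $(y_0,u)$ as in Lemma \ref{wp}. Multiply \eqref{NL} by $\chi^2y$ and integrate, and then use \eqref{id} with $p=e^{\lambda_1t}\phi_1$. This gives
$$
\|y_0\|^2\le C\int_0^T\!\!\int_{\operatorname{supp}\chi}|Jy|^2dxdt\le C\int_Qp\,|Jy|^2dxdt\le C|u-v|_{L^1(Q)}.
$$
\end{remark}

\begin{thebibliography}{99}

\bibitem{AS} A. Agrachev and A. Sarychev, Navier--Stokes equations: controllability by means of low modes forcing, {\it J. Math. Fluid Mech.}, 7 (2005), 108--152.

\bibitem{BM} K. Beauchard and F. Marbach, Unexpected quadratic behaviors for the small-time local null controllability of scalar-input parabolic equations, {\it J. Math. Pures Appl.}, 136 (2020), 22--91.

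\bibitem{BCR} J. Bochnak, M. Coste and M.-F. Roy, {\it Real Algebraic Geometry}, Springer, Berlin, 1998.

\bibitem{CGR} J.-M. Coron, S. Guerrero and L. Rosier, Null controllability of a parabolic system with a cubic coupling term, {\it SIAM J. Control Optim.}, 48 (2010), 5629--5653.

\bibitem{DL} M. Duprez and P. Lissy, Indirect controllability of some linear parabolic systems of $m$ equations with $m-1$ controls involving coupling terms of zero or first order, {\it J. Math. Pures Appl.}, 106 (2016), 905--934.

\bibitem{FG} E. Fern\'andez-Cara and S. Guerrero, Global Carleman inequalities for parabolic systems and applications to controllability, {\it SIAM J. Control Optim.}, 45 (2006), 1395--1446.

\bibitem{FLTM} E. Fern\'andez-Cara, J. L\'imaco, Y. Thamsten and D. Menezes, Local null controllability of a quasi-linear system and related numerical experiments, {\it ESAIM Control Optim. Calc. Var.}, 29 (2023), Paper No. 27.

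\bibitem{FI} A. V. Fursikov and O. Yu. Imanuvilov, {\it Controllability of Evolution Equations}, Lecture Notes Series 34, Seoul National University, 1996.

\bibitem{Gue} S. Guerrero, Null controllability of some systems of two parabolic equations with one control force, {\it SIAM J. Control Optim.}, 46 (2007), 379--394.

\bibitem{KLZ} M. Kumar, X. Liu and X. Zhang, Quantitative linear approximation for controllability of quasi-linear parabolic equations, arXiv:2609.04969.

\bibitem{LSU} O. A. Lady\v zenskaja, V. A. Solonnikov and N. N. Ural'ceva, {\it Linear and Quasilinear Equations of Parabolic Type}, Transl. Math. Monogr. 23, AMS, Providence, 1968.

\bibitem{LB} K. Le Balc'h, Null-controllability of two species reaction-diffusion system with nonlinear coupling: a new duality method, arXiv:1802.09187.

\bibitem{LBT} K. Le Balc'h and T. Takahashi, Null-controllability of cascade reaction-diffusion systems with odd coupling terms, arXiv:2212.07647.

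\bibitem{LR} G. Lebeau and L. Robbiano, Contr\^ole exact de l'\'equation de la chaleur, {\it Comm. Partial Differential Equations}, 20 (1995), 335--356.

\bibitem{LWZ} X. Liu, M. Wang and X. Zhang, Optimal control problems with state constraints for quasi-linear parabolic equations and their linear approximations, arXiv:2612.38799.

\bibitem{LZ} X. Liu and X. Zhang, Local controllability of multidimensional quasi-linear parabolic equations, {\it SIAM J. Control Optim.}, 50 (2012), 2046--2064.

\bibitem{Mar} F. Marbach, Time-iteration methods for controllability, arXiv:2602.19272.

\end{thebibliography}

\end{document}
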